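# Selective Sampling without the Squared Log-Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** When instances may depend on past labels, the known query bounds for selective samplers based on regularized least squares (RLS) are quadratic in the dimension or, with kernels, in the log-determinant of the Gram matrix. We give an efficient randomized sampler whose query bound is linear in this quantity, which is optimal up to logarithms. Its regret is within a logarithmic factor of the standard bound for RLS with all labels revealed. The sampler does not know the norm of the Bayes classifier and pays no exponential penalty for it. The guarantees also hold when the label model is misspecified.

## 1. Introduction

A selective sampler classifies a stream of instances and sees a label only when it asks for it. It is judged by its regret $R_T$ against the Bayes classifier and by its number $N_T$ of queries. In the usual linear model, the label of $x_t$ has mean $u^\top x_t$. Both quantities are then bounded in terms of the number $T_\varepsilon$ of rounds with $|u^\top x_t|<\varepsilon$.

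The DGS algorithm (Dekel et al., 2012) has such bounds even when each instance is chosen as a function of the past labels, but it needs a bound on $\|u\|$. Orabona and Cesa-Bianchi (2011, Theorem 2) removed this requirement. For bounded instances, their algorithm DGS-Mod with parameter $\alpha$ satisfies

$$R_T\le \varepsilon T_\varepsilon+O\Big(e^{(\|u\|^2/24+1)/\alpha}+\frac{\|u\|^2+\ln|A_{T+1}|+\ln(T/\delta)}{\varepsilon}\Big),\tag{1}$$

$$N_T\le T_\varepsilon+\tilde O\Big(\frac{\|u\|^2\ln|A_{T+1}|+(1+\alpha)\ln^2|A_{T+1}|}{\varepsilon^2}\Big).\tag{2}$$

Here $A_{T+1}=I+\sum_{t\text{ queried}}x_tx_t^\top$, and $\tilde O$ hides logarithms of $T$ and $1/\delta$. In $\mathbb R^d$, the last term of (2) is of order $d^2/\varepsilon^2$. The same paper observes that the squared term makes (2) vacuous in an experiment with a Gaussian kernel.

To our knowledge, the square has remained in later work. The query bound of Sekhari et al. (2023) for general function classes is the product of a regression regret and an eluder dimension, which again gives $d^2/\varepsilon^2$. Wang et al. (2021) adapt to an unknown norm on i.i.d. data, and their bounds also contain a squared log-determinant. Bounds linear in $d$ are known when the norm is given and the instances do not depend on the labels (Cesa-Bianchi et al., 2009; Gentile et al., 2022). They rely on confidence intervals for fixed designs. Lattimore (2023) shows, in a continuous-time model, that such intervals fail for adaptive designs.

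We introduce the layered RLS sampler (LRS) and prove the following. For now, $\Gamma_T$ denotes $\ln|I+\sum_{t\le T}x_tx_t^\top|$.

1. If the instances depend arbitrarily on past labels, then for all $\varepsilon$ at once
$$R_T\le\varepsilon T_\varepsilon+\tilde O\Big(\frac{1+\|u\|^2+\Gamma_T}{\varepsilon}\Big),\qquad N_T\le T_\varepsilon+\tilde O\Big(\frac{1+\|u\|^2+\Gamma_T}{\varepsilon^2}\Big).$$
This removes the exponential in (1) and both products in (2). If the labels do not follow the linear model, the total squared approximation error is added to $\|u\|^2$ (Theorem 1).

2. With a different regularization, LRS satisfies (1) and (2) up to logarithms, with $\ln^2|A_{T+1}|$ replaced by $\ln|A_{T+1}|$. Only the queried instances enter these bounds (Theorem 2).

3. For a randomized sampler, an adversary that also watches the queries and predictions is stronger than one that sees only the labels. Against this adversary we still remove the exponential term and allow misspecification, but we keep the square (Theorem 3).

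4. The order $d/\varepsilon^2$ is optimal, and no sampler combines the advantages of Theorems 1 and 2 (Theorem 4).

The improvements cost a logarithmic factor in the regret. For Theorem 1 with $u$ and $x_t$ in the unit ball of $\mathbb R^d$, this factor is $O(\ln(1+d))$.

LRS does not build confidence intervals for $u^\top x_t$. It estimates the margin that an RLS forecaster would output if it saw every label in a suitable subsequence. The estimation error comes only from the sampler's own coins, so it concentrates without a dimension factor. The forecaster itself may be fooled on some rounds, but its cumulative squared error is small.

Several ingredients are borrowed. The forecaster is due to Vovk (2001) and Azoury and Warmuth (2001). The cascade of precisions with separate label sets is due to Auer (2002). Importance weighting in active learning goes back at least to Beygelzimer et al. (2009). Cohen et al. (2016) and Chen et al. (2022) sample by online leverage scores, for spectral approximation and relative-error regression respectively. Lykouris et al. (2018) use geometrically subsampled layers in bandits with corruptions.

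## 2. Preliminaries

In round $t=1,\dots,T$ the sampler receives $x_t$, predicts $\hat y_t\in\{-1,+1\}$, and may query the label $y_t\in\{-1,+1\}$. We write instances as vectors in $\mathbb R^d$. The analysis is unchanged in a reproducing kernel Hilbert space, with determinants taken on the span of the instances. We write $\{\cdot\}$ for the indicator of an event and $c$ for a universal constant.

Let $\mathcal F_t$ contain $x_t$ and everything that happened before round $t$, including unqueried labels. Let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and put
$$\Delta_t=\mathbb E_t\,y_t,\qquad \eta_t=y_t-\Delta_t,\qquad T_\varepsilon=\sum_{t=1}^T\{|\Delta_t|<\varepsilon\}.$$
The *linear model* is the case $\Delta_t=u^\top x_t$. We assume it only where stated. The regret is
$$R_T=\sum_{t=1}^T\Big(\mathbb P(\hat y_t\ne y_t\mid\mathcal F_t)-\frac{1-|\Delta_t|}2\Big)=\sum_{t=1}^T|\Delta_t|\,\{\hat y_t\Delta_t<0\}.$$

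The sampler's coins $U_{j,t}$ are i.i.d. uniform on $[0,1]$, and those of round $t$ are independent of $(\mathcal F_t,y_t)$. With no further restriction, we call the data process *fully adaptive*. We call it *label-adaptive* if the whole sequence $(x_t,y_t)_{t\le T}$ is independent of all the coins. This covers any adversary that knows $u$ and the algorithm, and picks $x_t$ as a function of $y_1,\dots,y_{t-1}$. That is the adversary described in footnote 1 of Orabona and Cesa-Bianchi (2011). For deterministic samplers the two notions coincide.

Fix $T\ge2$ and $\delta\in(0,1)$, and set
$$K=\lceil\log_2T\rceil,\qquad L=\ln(5T^2/\delta).$$
Then $K+1\le T$, so any $T^2$ events of probability $e^{-L}$ have total probability at most $\delta/5$.

**Lemma 1.** *Let $W_t$ be $\mathcal F_{t+1}$-measurable and let $\theta,B>0$ be constants. Each of the following bounds holds with probability at least $1-e^{-L}$, simultaneously for all $n$. Sums run over $t\le n$. The first two bounds hold for any filtration.*

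1. *If $\mathbb E_tW_t=0$ and $|W_t|\le1/\theta$, then $\sum W_t\le\theta\sum\mathbb E_tW_t^2+L/\theta$.*
2. *If $0\le W_t\le B$, then $\sum W_t\le2\sum\mathbb E_tW_t+BL$.*
3. *If $a_t$ is $\mathcal F_t$-measurable, then $\sum2a_t\eta_t\le\frac12\sum a_t^2+4L$.*

*Proof.* These are standard consequences of Ville's inequality for nonnegative supermartingales. For (1), the inequality $e^a\le1+a+a^2$ for $a\le1$ gives $\mathbb E_te^{\theta W_t}\le\exp(\theta^2\mathbb E_tW_t^2)$. For (2), apply (1) to $W_t-\mathbb E_tW_t$ with $\theta=1/B$. For (3), Hoeffding's lemma gives $\mathbb E_te^{a_t\eta_t/2}\le e^{a_t^2/8}$. □

Next we recall the Vovk–Azoury–Warmuth forecaster, run on a set $S$ of rounds with regularizer $\mu>0$. For a real sequence $z$, let
$$V_t=\mu I+\sum_{s\in S,\,s\le t}x_sx_s^\top,\qquad g_t=\sum_{s\in S,\,s\le t}z_sx_s,\qquad \Phi_t(z)=g_t^\top V_t^{-1}g_t,\qquad\gamma_t=\ln|V_t/\mu|.$$
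For $t\in S$, let $r_t=x_t^\top V_t^{-1}x_t\le1$. The forecast is $P_t(z)=x_t^\top V_t^{-1}g_{t-1}$, which is linear in $z$. The following facts are essentially known (Vovk, 2001; Azoury & Warmuth, 2001).

**Lemma 2.** *With sums running over $s\in S$, the following hold.*

1. *$\sum_{s\le t}r_s\le\gamma_t$, and $P_t(z)^2\le r_t\Phi_{t-1}(z)$ for $t\in S$.*
2. *$\Phi_t(z)+\sum_{s\le t}P_s(z)^2\le\sum_{s\le t}\big(2z_sP_s(z)+z_s^2r_s\big)$.*
3. *For any $u$, let $\xi_s=\Delta_s-u^\top x_s$ and $C=\mu\|u\|^2+\sum_s\xi_s^2$. Then*
$$\sum_s(P_s(\Delta)-\Delta_s)^2\le C+\gamma_T,\qquad |P_t(\Delta)-\Delta_t|\le|\xi_t|+\sqrt{r_tC}+r_t\quad(t\in S).$$

*Proof.* (1) We have $r_s=1-|V_{s-1}|/|V_s|\le\gamma_s-\gamma_{s-1}$. The second claim follows from Cauchy–Schwarz and $V_t\succeq V_{t-1}$.

(2) The Sherman–Morrison formula gives $g_{s-1}^\top V_s^{-1}g_{s-1}=\Phi_{s-1}-P_s^2/(1-r_s)$. Hence $\Phi_s\le\Phi_{s-1}-P_s^2+2z_sP_s+z_s^2r_s$. Sum over $s$.

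(3) By (1), (2) and $|\Delta_s|\le1$, the sum is at most $\sum_s\Delta_s^2-\Phi_T(\Delta)+\gamma_T$. The quantity $\sum_s\Delta_s^2-\Phi_T(\Delta)$ is the minimum of $C$ over $u$. For the pointwise bound, let $w=V_t^{-1}x_t$. Then
$$P_t(\Delta)-\Delta_t=-\xi_t-\Delta_tr_t+\Big(\sum_{s\le t}\xi_s\,w^\top x_s-\mu\,w^\top u\Big).$$
Since $\sum_{s\le t}(w^\top x_s)^2+\mu\|w\|^2=r_t$, Cauchy–Schwarz bounds the absolute value of the last term by $\sqrt{r_tC}$. □

## 3. A layered RLS sampler

LRS (Algorithm 1) passes each instance through *scales* $j=0,1,\dots,K$, of precision $\varepsilon_j=2^{-j}$, until one of them produces a large margin. Within a scale, the instance is assigned to a *layer* $m$, and its label is requested with probability $2^{-m}$. The matrices are updated whether or not the label is requested. This keeps the layers of a scale independent of that scale's coins.

---

**Algorithm 1** The LRS selective sampler

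**Parameters:** regularizers $0<\lambda_0\le\dots\le\lambda_K$; thresholds $4L\le h_1\le\dots\le h_T$, where $h_t$ may depend on $x_1,\dots,x_t$.

**Initialization:** $V_{j,m}=\lambda_mI$ and $b_{j,m}=0$ for $0\le j,m\le K$.

**For** $t=1,\dots,T$:

1. Observe $x_t$ and set $\hat y_t=+1$.
2. **For** $j=0,\dots,K$:
   - Let $m_{j,t}$ be the least $m<K$ with $x_t^\top V_{j,m}^{-1}x_t>2^{-m-1}\varepsilon_j^2/h_t$, or $K$ if there is none.
   - Add $x_tx_t^\top$ to $V_{j,m}$ for all $m\ge m_{j,t}$.
   - With $m=m_{j,t}$, set $\hat\Delta_{j,t}=x_t^\top V_{j,m}^{-1}b_{j,m}$ and $Z_{j,t}=\{U_{j,t}\le2^{-m}\}$.
   - If $|\hat\Delta_{j,t}|>3\varepsilon_j$, set $\hat y_t=\operatorname{sgn}(\hat\Delta_{j,t})$ and leave the loop.
3. Predict $\hat y_t$. Query $y_t$ if $Z_{j,t}=1$ for some visited scale $j$.
4. For each visited $j$ with $Z_{j,t}=1$, and only for these, add $2^{m_{j,t}}y_tx_t$ to $b_{j,m}$ for all $m\ge m_{j,t}$.

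---

With rank-one updates, a round takes $O(d^2\ln^2T)$ time. The algorithm can also be written in dual variables.

Let $I_j$ be the set of rounds that visit scale $j$, and let $I_{K+1}$ be the set of rounds in which no scale produces a large margin. Layer $m$ of scale $j$ consists of the rounds $t\in I_j$ with $m_{j,t}=m$. Let $S_{j,m}$ be the union of layers $0,\dots,m$ of scale $j$. Whether $t$ belongs to any of these sets is determined by $\mathcal F_t$.

When a pair $(j,m)$ is understood, the symbols $V_t,r_t,P_t,\Phi_t,\gamma_t$ refer to $S=S_{j,m}$ and $\mu=\lambda_m$, and we write $m_s$ for $m_{j,s}$. We denote by $\gamma$ the maximum of $\gamma_T$ over all pairs.

For $s\in I_j$, let $\zeta_s=(2^{m_s}Z_{j,s}-1)y_s$. Then $|\zeta_s|\le2^{m_s}$, and $\zeta_s=0$ in layer $0$. For $t$ in layer $m$ of scale $j$,
$$\hat\Delta_{j,t}-\Delta_t=\big(P_t(\Delta)-\Delta_t\big)+P_t(\eta)+P_t(\zeta).\tag{3}$$
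The three terms are the bias, the label noise and the sampling error.

If $m_s\ge1$, then round $s$ failed the test for layer $m_s-1$. The matrices increase with both the layer index and time. Therefore
$$x_s^\top V_t^{-1}x_s\le2^{-m_s}\varepsilon_j^2/h_s\qquad\text{for all } s\in S_{j,m}\text{ with } m_s\ge1\text{ and all } t\ge s.\tag{4}$$

We first bound the number of requests and the label noise. These two lemmas hold for fully adaptive data.

**Lemma 3.** *With probability at least $1-\delta/5$, for every $j$,*
$$\sum_{t\in I_j}Z_{j,t}\le 8Kh_T(\gamma+1)/\varepsilon_j^2.$$

*Proof.* Let $m<K$ and $\tau=2^{-m-1}\varepsilon_j^2/h_T\le1$. Each round in layer $m$ increases $\ln|V_{j,m}|$ by at least $\ln(1+\tau)\ge\tau/2$. So this layer has at most $2^{m+2}h_T\gamma/\varepsilon_j^2$ rounds. Layer $K$ has at most $T\le2^K$ rounds. Thus
$$\sum_{t\in I_j}\mathbb E_tZ_{j,t}\le4Kh_T\gamma/\varepsilon_j^2+1.$$
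Apply Lemma 1(2) to each scale, and use $2+L\le8Kh_T$. □

**Lemma 4.** *With probability at least $1-\delta/5$, for every $(j,m)$,*
$$\sum_{t\in S_{j,m}}P_t(\eta)^2\le8(\gamma_T+L),\qquad |P_t(\eta)|\le2\sqrt{r_t(\gamma_t+L)}\quad(t\in S_{j,m}).$$

*Proof.* Apply Lemma 1(3) with $a_t=P_t(\eta)$ for $t\in S_{j,m}$ and $a_t=0$ otherwise. By Lemma 2 and $\eta_t^2\le4$, for all $t$,
$$\Phi_t(\eta)+\frac12\sum_{s\in S_{j,m},\,s\le t}P_s(\eta)^2\le4\gamma_t+4L.$$
This gives the first claim. The second follows from $P_t(\eta)^2\le r_t\Phi_{t-1}(\eta)$. □

The next lemma is where the dimension factor is saved.

**Lemma 5.** *Let the data be label-adaptive, and let $h_t=h\ge4L$ be constant. With probability at least $1-2\delta/5$, the sampling error in (3) satisfies $|P_t(\zeta)|\le\varepsilon_j$ for all $j\le K$ and $t\in I_j$.*

*Proof.* Fix $j$. Condition on all $T$ examples and on all coins of the scales $i<j$.

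The layers and matrices of a scale $i$ are functions of $I_i$ and the instances. By step 4, the set $I_{i+1}$ is a function of $I_i$, the examples and the coins of scale $i$. Induction from $I_0=\{1,\dots,T\}$ shows that the conditioning fixes $I_j$ and all layers and matrices of scale $j$. Since the data are label-adaptive, the coins of scale $j$ remain i.i.d. uniform. Hence the variables $\zeta_s$, $s\in I_j$, are conditionally independent, with mean zero and variance at most $2^{m_s}$.

Take $t$ in layer $m$. If $m=0$, then $P_t(\zeta)=0$. Otherwise, write $P_t(\zeta)=\sum_sa_s\zeta_s$, where $a_s=x_t^\top V_t^{-1}x_s$ and the sum is over $s\in S_{j,m}$ with $s<t$ and $m_s\ge1$. By (4), the total variance is at most
$$2^m\sum_sa_s^2\le2^mr_t\le\varepsilon_j^2/h.$$
Cauchy–Schwarz and (4), applied to both $x_t$ and $x_s$, give
$$|a_s\zeta_s|\le2^{m_s}\,2^{-(m+m_s)/2}\,\varepsilon_j^2/h\le\varepsilon_j^2/h.$$
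Apply Lemma 1(1) to $\pm a_s\zeta_s$ with $\theta=h/(2\varepsilon_j)$. Except with probability $2e^{-L}$,
$$|P_t(\zeta)|\le\varepsilon_j/2+2\varepsilon_jL/h\le\varepsilon_j.$$
A union bound over the at most $T^2$ pairs $(j,t)$ completes the proof. □

For $\rho\ge2$ and $t\in I_j$, define the excess error
$$\psi_{j,t}=\max\big\{0,\ |\hat\Delta_{j,t}-\Delta_t|-\rho\varepsilon_j\big\}.$$
A bound on its sum of squares controls both the regret and the queries.

**Lemma 6.** *Suppose that the conclusion of Lemma 3 holds and that $\sum_{t\in I_j}\psi_{j,t}^2\le\Psi$ for all $j\le K$. Then, for all $\varepsilon\in(0,1]$,*
$$N_T\le T_\varepsilon+\frac{4\Psi+171(\rho+3)^2Kh_T(\gamma+1)}{\varepsilon^2}.$$
*If $\rho=2$, then also $R_T\le\varepsilon T_\varepsilon+14\Psi/\varepsilon+10$.*

*Proof.* If $t\in I_{j+1}$, then $|\hat\Delta_{j,t}|\le3\varepsilon_j$, so $\psi_{j,t}\ge|\Delta_t|-(\rho+3)\varepsilon_j$. Consequently,
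$$\sum_{t\in I_{j+1}:\ |\Delta_t|\ge a}\Delta_t^2\le4\Psi\qquad\text{whenever } a\ge2(\rho+3)\varepsilon_j.\tag{5}$$
Let $n$ be the least integer with $2(\rho+3)2^{-n}\le\varepsilon$. Then $2^n<4(\rho+3)/\varepsilon$.

*Queries.* We have $\sum_{j=0}^n4^j\le\frac{64}3(\rho+3)^2/\varepsilon^2$. By Lemma 3, the scales $j\le\min\{n,K\}$ make at most $171(\rho+3)^2Kh_T(\gamma+1)/\varepsilon^2$ requests. Any other request requires $n<K$ and occurs in a round of $I_{n+1}$. By (5), there are at most $T_\varepsilon+4\Psi/\varepsilon^2$ such rounds.

*Regret.* Let $\rho=2$. Suppose that scale $j$ produces a large margin in round $t$ and that $\hat y_t\Delta_t<0$. Then $\psi_{j,t}\ge\varepsilon_j+|\Delta_t|$, so $|\Delta_t|\le\psi_{j,t}^2/(4\varepsilon_j)$. The rounds decided at scales $j\le\min\{n,K\}$ therefore contribute at most $2^n\Psi/2\le10\Psi/\varepsilon$.

If $n\le K$, the remaining rounds lie in $I_{n+1}$. By (5) with $a=\varepsilon$, they contribute at most $\varepsilon T_\varepsilon+4\Psi/\varepsilon$. If $n>K$, they lie in $I_{K+1}$. In this case $a=10\varepsilon_K$ satisfies $\varepsilon<a\le10/T$, and (5) bounds their contribution by $aT+4\Psi/a\le10+4\Psi/\varepsilon$. □

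To state the main result, fix $\lambda>0$ and define
$$\Gamma_t=\ln\Big|I+\frac1\lambda\sum_{s\le t}x_sx_s^\top\Big|,\qquad C_T=\min_u\Big(\lambda\|u\|^2+\sum_{t=1}^T(\Delta_t-u^\top x_t)^2\Big),$$
and $D_T=C_T+\Gamma_T+L$. In the linear model, $C_T\le\lambda\|u\|^2$.

**Theorem 1.** *Run LRS with $\lambda_m=\lambda$ and $h_t=4L$ on any label-adaptive data. With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$,*
$$R_T\le\varepsilon T_\varepsilon+\frac{c\,D_T}{\varepsilon}\ln\Big(1+\frac{D_T}{L}\Big),\qquad N_T\le T_\varepsilon+\frac{c\ln T}{\varepsilon^2}\Big(C_T+L(\Gamma_T+1)\Big).$$
*The logarithm in the regret bound may also be replaced by $\ln T$.*

*Proof.* Assume the conclusions of Lemmas 3, 4 and 5, and take $\rho=2$. Let $u$ attain $C_T$, and let $\xi_t=\Delta_t-u^\top x_t$. Lemma 2 is deterministic, so $u$ may be chosen in hindsight. For every $(j,m)$ we have $\gamma_t\le\Gamma_t$, and the quantity $C$ of Lemma 2(3) is at most $C_T$.

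Fix $j$. By (3) and Lemma 5, $\psi_{j,t}\le|P_t(\Delta)-\Delta_t|+|P_t(\eta)|$. By Lemmas 2(3) and 4, the sum of $\psi_{j,t}^2$ over any one layer is therefore at most
$$2(C_T+\Gamma_T)+16(\Gamma_T+L)\le18D_T.\tag{6}$$

Deep layers contribute less. The pointwise bounds in the same two lemmas, with $r_t\le\sqrt{r_t}$ and $L\ge1$, give
$$|P_t(\Delta)-\Delta_t|+|P_t(\eta)|\le|\xi_t|+\sqrt{r_t}\Big(\sqrt{C_T}+3\sqrt{\Gamma_t+L}\Big)\le|\xi_t|+\sqrt{10\,r_t(C_T+\Gamma_t+L)}.$$
Let $m^*$ be the least positive integer such that
$$2^{m^*}h_t\ge10(C_T+\Gamma_t+L)\qquad\text{for all }t.\tag{7}$$
In a layer $m\ge m^*$, the last square root is at most $\varepsilon_j$ by (4). Adding the sampling error gives $|\hat\Delta_{j,t}-\Delta_t|\le|\xi_t|+2\varepsilon_j$, that is, $\psi_{j,t}\le|\xi_t|$. All these layers together contribute at most $C_T$.

Hence Lemma 6 applies with
$$\Psi=19\min\{m^*,K+1\}\,D_T.\tag{8}$$
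It remains to substitute $m^*=O(\ln(1+D_T/L))$, $h_T=4L$ and $\gamma\le\Gamma_T$. □

Consider the linear model with $\|u\|\le1$, $\|x_t\|\le1$ and $\lambda=1$. Then $\Gamma_T\le d\ln(1+T)$, and Theorem 1 gives
$$R_T\le\varepsilon T_\varepsilon+O\Big(\frac{(d\ln T+L)\ln(1+d)}{\varepsilon}\Big),\qquad N_T\le T_\varepsilon+O\Big(\frac{d\,L\ln^2T}{\varepsilon^2}\Big).$$
For a general kernel, $\lambda\|u\|^2+\Gamma_T$ is the usual regret bound of online ridge regression. The query bound thus has the form obtained by Sekhari et al. (2023), without the eluder dimension factor. If $|u^\top x_t|\le1$ and the linear model fails arbitrarily on $k$ rounds, then $C_T\le\lambda\|u\|^2+4k$. The sampler need not know $k$.

The probabilistic events above are uniform in time, so the proof applies to every prefix of the $T$ rounds. Restarting on blocks of length $2^i$, with confidence parameter $\delta/2^i$, therefore removes the need to know $T$. This costs one more factor of $\ln T$.

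The analysis also gives a counterpart of the BBQ bound of Orabona and Cesa-Bianchi (2011, Theorem 1). For $\kappa\in(0,1]$, run a single scale with precision $\varepsilon_0=T^{-\kappa/2}$, and always predict $\operatorname{sgn}(\hat\Delta_{0,t})$. Lemmas 3–5 and (8) hold for any precision in $(0,1]$. If $\varepsilon\ge4\varepsilon_0$, every round with $\hat y_t\Delta_t<0$ and $|\Delta_t|\ge\varepsilon$ has $\psi_{0,t}\ge|\Delta_t|/2$. Otherwise $T<(16/\varepsilon^2)^{1/\kappa}$. Thus, with probability at least $1-\delta$,
$$R_T\le\varepsilon T_\varepsilon+\frac{4\Psi}\varepsilon+\Big(\frac{16}{\varepsilon^2}\Big)^{1/\kappa},\qquad N_T\le32KL(\Gamma_T+1)\,T^\kappa.$$
In the BBQ bound, the last regret term grows as $(\|u\|^2/\varepsilon^2)^{1/\kappa}$, and the instances must be fixed in advance.

## 4. A bound in terms of the queried instances

With kernels, $\Gamma_T$ can be much larger than the quantity $\ln|A_{T+1}|$ in (1) and (2). We now increase the regularizer as the sampling rate decreases. The log-determinant of every layer is then controlled by the queried instances.

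**Lemma 7.** *Let the data be label-adaptive with $\|x_t\|\le X$. Let $\lambda_m=2^m$ and let $h_t$ be constant. With probability at least $1-\delta/5$,*
$$\gamma\le G:=3(1+X^2)\big(\ln|A_{T+1}|+L\big).$$

*Proof.* We use the following inequality of Boucheron et al. (2000). Let $F\ge0$ be a function of independent variables. For each $s$, let $F_s$ be a function of all these variables except the $s$-th. If $0\le F-F_s\le1$ and $\sum_s(F-F_s)\le F$, then $\mathbb P(F\le\mathbb EF-a)\le\exp(-a^2/(2\,\mathbb EF))$ for $a>0$.

Fix $(j,m)$ and condition as in Lemma 5, so that $S_{j,m}$ is fixed. All indices below range over this set. Let $p=2^{-m}$, $v_s=x_s/\sqrt{1+X^2}$ and $Z'_s=\{U_{j,s}\le p\}\le Z_{j,s}$. With $B_s=I+\sum_{i<s}Z'_iv_iv_i^\top$, define
$$F=\ln\Big|I+\sum_sZ'_sv_sv_s^\top\Big|=\sum_sZ'_s\ln\big(1+v_s^\top B_s^{-1}v_s\big).$$
Every round with $Z'_s=1$ is queried, so $F\le\ln|A_{T+1}|$.

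Let $F_s$ be $F$ with $Z'_s$ set to zero. The matrix defining $F_s$ dominates $B_s$, so
$$0\le F-F_s\le Z'_s\ln(1+v_s^\top B_s^{-1}v_s)\le1.$$
Summing gives $\sum_s(F-F_s)\le F$. Except with probability $e^{-L}$, we therefore have $\mathbb EF\le F+\sqrt{2L\,\mathbb EF}$, and hence $\mathbb EF\le2F+2L$.

For a lower bound on $\mathbb EF$, we use the inequality $\ln(1+a)\ge a\ln2$ on $[0,1]$, the independence of $Z'_s$ and $B_s$, and the convexity of $B\mapsto v^\top B^{-1}v$. These give
$$\frac{\mathbb EF}{\ln2}\ge\sum_sp\,v_s^\top(\mathbb EB_s)^{-1}v_s\ge\ln\Big|I+p\sum_sv_sv_s^\top\Big|\ge\frac{\gamma_T}{1+X^2}.$$
The second step uses $a\ge\ln(1+a)$ and telescopes. The third applies $\ln(1+a/k)\ge\ln(1+a)/k$, with $k=1+X^2$, to each eigenvalue of $p\sum_sx_sx_s^\top$. Since $2/\ln2<3$, a union bound over $(j,m)$ completes the proof. □

**Theorem 2.** *Let the data be label-adaptive, with $\Delta_t=u^\top x_t$ and $\|x_t\|\le X$. For $\alpha>0$, run LRS with $\lambda_m=2^m$ and $h_t=h=4(L+\alpha\ln T)$. Let $G$ be as in Lemma 7. With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$,*
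$$R_T\le\varepsilon T_\varepsilon+e^{\|u\|^2/\alpha}+\frac c\varepsilon\Big(\|u\|^2+G\ln\frac GL\Big),$$
$$N_T\le T_\varepsilon+\frac{c\,G\ln T}{\varepsilon^2}\Big(\|u\|^2+(1+\alpha)L\Big).$$

*Proof.* Assume the conclusions of Lemmas 3, 4, 5 and 7. Take $\rho=\max\{2,\ 3/2+\|u\|/\sqrt h\}$ and fix $j$. As in (6), layer $0$ contributes at most $18(\|u\|^2+G+L)$ to $\sum_t\psi_{j,t}^2$.

In a layer $m\ge1$, apply Lemma 2(3) with $\xi=0$ and $C=2^m\|u\|^2$. Together with (4), this gives
$$|P_t(\Delta)-\Delta_t|\le\varepsilon_j\|u\|/\sqrt h+\varepsilon_j/4.$$
By (3) and Lemma 5, $\psi_{j,t}\le\max\{0,|P_t(\eta)|-\varepsilon_j/4\}$. By Lemma 4, such a layer contributes at most $8(G+L)$. By Lemma 4 and (4), it contributes nothing once $2^mh\ge64(G+L)$. Since $G\ge3L$, Lemma 6 applies with
$$\Psi=O\big(\|u\|^2+G\min\{\ln(G/L),K\}\big).$$

The query bound follows from $(\rho+3)^2h=O(h+\|u\|^2)$ and $h\le4(1+\alpha)L$. If $\|u\|^2\le\alpha\ln T$, then $\rho=2$, and Lemma 6 also gives the regret bound. Otherwise $R_T\le T<e^{\|u\|^2/\alpha}$. □

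To compare with (2), suppose that $\ln|I+\sum_sx_sx_s^\top|=O(n^p)$ for every collection of $n$ instances, and that $T_\varepsilon=0$. For fixed $u$, $X$ and $\alpha$, Theorem 2 gives $N_T=\tilde O((1+N_T^p)/\varepsilon^2)$. Hence $N_T=\tilde O(\varepsilon^{-2/(1-p)})$ for every $p<1$. The same substitution in (2) gives no information when $p\ge1/2$.

## 5. A variant for fully adaptive data

An adversary that sees the queries can correlate its instances with the sampling error, so Lemma 5 no longer applies. With a larger threshold, the sampling error can be controlled in all directions at once. The stopping argument below follows Dani et al. (2008) and Zhou et al. (2021).

**Lemma 8.** *Let $\lambda_m=\lambda$ and $h_t=2\Gamma_t+5L$. Then the conclusion of Lemma 5 holds for fully adaptive data, with probability at least $1-2\delta/5$.*

*Proof.* Layer $0$ has no sampling error. Fix $(j,m)$ with $m\ge1$, and let $M=2^m$. For $s\in S_{j,m}$, we have $\mathbb E_s\zeta_s=0$ and $\mathbb E_s\zeta_s^2\le M$. Let $\sigma$ be the first $t\le T$ with $\Phi_t(\zeta)>Mh_t$, or $\infty$ if there is none. The event $s\le\sigma$ belongs to $\mathcal F_s$.

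Let $s\in S_{j,m}$ satisfy $s\le\sigma$ and $m_s\ge1$. Then $\Phi_{s-1}(\zeta)\le Mh_s$, so Lemma 2(1) and (4) give
$$P_s(\zeta)^2\le2^{-m_s}M\varepsilon_j^2.\tag{9}$$
Using $|\zeta_s|\le2^{m_s}\le M$, we obtain $|\zeta_sP_s(\zeta)|\le M$ from (9) and $\zeta_s^2r_s\le M$ from (4). Both bounds are trivial when $m_s=0$.

Apply Lemma 1(1) with $\theta=1/(4M)$ and Lemma 1(2) with $B=M$, setting all terms with $s\notin S_{j,m}$ or $s>\sigma$ to zero. Except with probability $2e^{-L}$, for all $t\le\min\{\sigma,T\}$,
$$\sum2\zeta_sP_s(\zeta)\le\sum P_s(\zeta)^2+4ML,\qquad\sum\zeta_s^2r_s\le2M\Gamma_t+ML,$$
where the sums are over $s\in S_{j,m}$ with $s\le t$. Lemma 2(2) then gives $\Phi_t(\zeta)\le M(2\Gamma_t+5L)=Mh_t$ for all these $t$. This forces $\sigma=\infty$.

Inequality (9) with $m_s=m$ is now the required bound. Take a union bound over $(j,m)$. □

**Theorem 3.** *Run LRS with $\lambda_m=\lambda$ and $h_t=2\Gamma_t+5L$ on any fully adaptive data. With probability at least $1-\delta$, for all $\varepsilon\in(0,1]$,*
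$$R_T\le\varepsilon T_\varepsilon+\frac{c\,D_T}{\varepsilon}\ln\Big(2+\frac{C_T}L\Big),\qquad N_T\le T_\varepsilon+\frac{c\ln T}{\varepsilon^2}\Big(C_T+(\Gamma_T+L)(\Gamma_T+1)\Big).$$

*Proof.* The derivation of (8) applies with Lemma 8 in place of Lemma 5. Since $h_t\ge\Gamma_t+L$, condition (7) holds as soon as $2^{m^*}\ge10(1+C_T/L)$. Thus $m^*=O(\ln(2+C_T/L))$. Substitute this bound and $h_T=2\Gamma_T+5L$ into Lemma 6. □

When $\lambda=1$ and $\|u\|^2=O(L)$, the regret is $\varepsilon T_\varepsilon+O((\Gamma_T+L)/\varepsilon)$, with no additional logarithm. For larger norms, the bound grows as $\|u\|^2\ln\|u\|$, whereas (1) grows exponentially in $\|u\|^2$.

## 6. Lower bounds

Two standard arguments show the limits of these results. The first is Assouad's method. The second hides a change of labels in an unqueried block. Both use fixed instance sequences and the linear model.

**Theorem 4.** *The following hold for every sampler, randomized or not.*

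1. *Let $\varepsilon\le1/2$ and let $d$ divide $T$. Let the instances cycle through the standard basis of $\mathbb R^d$, and draw $u$ uniformly from $\{-\varepsilon,\varepsilon\}^d$, so that $T_\varepsilon=0$. If $\mathbb EN_T\le d/(8\varepsilon^2)$, then $\mathbb ER_T\ge\varepsilon T/4$.*

2. *Let $B\ge1$ and $M=\lceil4B(1+\ln(1+T))\rceil\le T$. Consider problems in $\mathbb R^{M+1}$ with $\|x_t\|^2\le2$ and $|u^\top x_t|=1$ for all $t$. Suppose that, whenever $\|u\|=1$, the sampler has $N_T\le B(1+\ln|A_{T+1}|)$ with probability at least $3/4$. Then there is such a problem with $\|u\|^2\le1+8B$ on which, with probability at least $1/4$, both $N_T\le M/2$ and $R_T\ge\frac12\lfloor T/M\rfloor$.*

*Proof.* (1) Let $N^{(i)}$ count the queries on the basis vector $e_i$. Compare the laws of the sampler's observations under $u$ and under $u$ with coordinate $i$ negated. By the chain rule, their relative entropy is
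$$\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\;\mathbb E_uN^{(i)}\le4\varepsilon^2\,\mathbb E_uN^{(i)}.$$
In a round with $x_t=e_i$, Pinsker's inequality shows that the two probabilities of disagreeing with the Bayes classifier sum to at least $1-\sqrt{2\varepsilon^2\,\mathbb E_uN^{(i)}}$. Averaging over $u$ and $i$, and applying Jensen's inequality, gives
$$\mathbb ER_T\ge\frac{\varepsilon T}2\Big(1-\sqrt{2\varepsilon^2\,\mathbb EN_T/d}\Big)\ge\frac{\varepsilon T}4.$$

(2) Split the rounds into $M$ blocks, each of length at least $n=\lfloor T/M\rfloor$. In block $i$, present $e_0+\beta e_i$, where $\beta^2=1/(2B)$. Hadamard's inequality gives $\ln|A_{T+1}|\le\ln(1+T)+\beta^2N_T$. For $u=e_0$, the hypothesis therefore implies $N_T\le M/2$ with probability at least $3/4$.

If $u=e_0$ does not already satisfy the conclusion, then with probability at least $1/2$ we have both $N_T\le M/2$ and $R_T<n/2$. On this event, at least half the blocks are unqueried. So there is a fixed $i$ such that, with probability at least $1/4$, the event occurs and block $i$ is unqueried.

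Now take $u=e_0-(2/\beta)e_i$, which has $\|u\|^2=1+8B$. Labels are deterministic in both problems and differ only in block $i$. For the coin outcomes just described, the two runs coincide. In the second problem, the sampler then makes more than $n/2$ mistakes in block $i$. □

Part 1 shows that the term $d/\varepsilon^2$ in Theorem 1 is optimal up to logarithms. In part 2, take $B$ polylogarithmic in $T$, as in Theorem 2. The regret is then linear in $T$ up to logarithms, while $\|u\|$ and $\ln|A_{T+1}|$ are polylogarithmic. So a query bound of that form is incompatible with a regret bound polynomial in $\|u\|$, $\ln|A_{T+1}|$ and $\ln T$. In particular, $\Gamma_T$ cannot be replaced by $\ln|A_{T+1}|$ in Theorem 1.

## 7. Conclusions

Private randomization lets a selective sampler handle label-dependent instances with a number of queries linear in the log-determinant. The same construction adapts to the norm of the Bayes classifier and tolerates misspecification. The linear bound requires the data to be independent of the sampler's coins, and we do not claim it for adversaries that observe queries or predictions. We have not determined whether the additional logarithm in the regret is necessary, and we have not evaluated LRS experimentally.

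## References

Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

Azoury, K. and Warmuth, M. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

Beygelzimer, A., Dasgupta, S., and Langford, J. Importance weighted active learning. In *ICML*, 2009.

Boucheron, S., Lugosi, G., and Massart, P. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16(3):277–292, 2000.

Cesa-Bianchi, N., Gentile, C., and Orabona, F. Robust bounds for classification via selective sampling. In *ICML*, 2009.

Chen, C., Li, Y., and Sun, Y. Online active regression. In *ICML*, 2022.

Cohen, M., Musco, C., and Pachocki, J. Online row sampling. In *APPROX/RANDOM*, 2016.

Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

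Dekel, O., Gentile, C., and Sridharan, K. Selective sampling and active learning from single and multiple teachers. *JMLR*, 13:2655–2697, 2012.

Gentile, C., Wang, Z., and Zhang, T. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*, 2023.

Lykouris, T., Mirrokni, V., and Paes Leme, R. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

Orabona, F. and Cesa-Bianchi, N. Better algorithms for selective sampling. In *ICML*, pp. 433–440, 2011.

Sekhari, A., Sridharan, K., Sun, W., and Wu, R. Selective sampling and imitation learning via online regression. In *NeurIPS*, 2023.

Vovk, V. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

Wang, Z., Awasthi, P., Dann, C., Sekhari, A., and Gentile, C. Neural active learning with performance guarantees. In *NeurIPS*, 2021.

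Zhou, D., Gu, Q., and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. In *COLT*, 2021.
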